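# Exact Conditions for Global Convergence of Payoff-Based Higher-Order Replicator Dynamics in Contractive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payoff-based higher-order replicator dynamics pass the payoffs through a transfer function $1/s+h(s)$ and then through the softmax mapping. Strict passivity of $h$ is known to give local convergence in contractive games, and global convergence in symmetric, strictly contractive matrix games. We determine exactly which stable, strictly proper filters $h$ give global convergence without the symmetry assumption. One multiplier condition is necessary and sufficient for convergence in all contractive matrix games. A strictly stronger one is necessary and sufficient for convergence in all Lipschitz contractive games. When the relevant condition holds, every trajectory converges to a single Nash equilibrium, even if the equilibria are not isolated or not interior. When it fails, some strictly contractive game has a periodic orbit. Strict passivity turns out to be insufficient for global convergence, and the no-regret property turns out to be unnecessary.

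**Index Terms:** Replicator dynamics, contractive games, passivity, Zames–Falb multipliers, learning in games.

## I. Introduction

In a population game, the payoff of each strategy is a function of the shares of the population that use the various strategies [3]. A learning rule updates these shares in response to the payoffs, which closes a feedback loop. Contractive games [4] are a standard test for such rules, since they include zero-sum games and congestion games with increasing costs. Replicator dynamics (RD) converges in strictly contractive games but cycles in Rock–Paper–Scissors.

Passivity has guided much of the work on this loop [5], [6]. Convergence can be improved by adding a linear time-invariant (LTI) system driven by the payoffs [7] or by the strategies [8]. Finite regret is used in [9] to obtain global convergence in strictly contractive games. For potential games, counterclockwise dissipativity gives global results that allow anticipatory payoffs [10], [11].

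The closest work is by Abdelraouf, Gupta, and Shamma [1], who study the cascade of $(1/s+h(s))I_n$ with the softmax mapping. For strictly passive $h$, they obtain local asymptotic stability of isolated interior equilibria of contractive games [1, Thm. 2]. Their global result [1, Thm. 4] needs only passivity and Nash stationarity of the dynamics, but the game must be linear, symmetric, and strictly contractive. They leave global convergence in other contractive games open. In [2] they show that passivity is necessary for local stability over the class of contractive games.

This paper settles the global question, with three contributions. First, we give two conditions on $h$, called (A) and (B). Condition (A) implies global convergence to a Nash equilibrium in every contractive matrix game, and (B) does so in every Lipschitz contractive game (Theorem 1). Second, we prove that each condition is also necessary for its class of games (Theorems 2 and 3). Third, we apply the conditions to specific filters. Condition (B) holds for every filter with a convex impulse response, and for any two anticipatory stages in series, although the latter can have linear regret. In contrast, the strictly passive filter of the congestion example in [1] violates (A), and therefore cycles in a zero-sum game.

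Our multipliers are of O'Shea–Zames–Falb type [12], [13]. Turning the absence of a multiplier into a periodic counterexample is an idea from discrete-time absolute stability [14], [15], and cycles with rotational symmetry appear in [16]. Those constructions are free to choose the gradient nonlinearity, whereas here it must be the softmax mapping. Our treatment of boundary equilibria is related to Orabona's boundary argument for optimistic multiplicative weights [17].

## II. Notations

The probability simplex is $\Delta_n$, and $\mathcal Z=\{y\in\mathbb R^n:\mathbf 1_n^\top y=0\}$. The softmax mapping is $\sigma=\nabla\ell$, where $\ell(z)=\log\sum_i e^{z_i}$. We write $\mathrm{KL}(x\|y)=\sum_i x_i\log(x_i/y_i)$. We use Pinsker's inequality $\mathrm{KL}(x\|y)\ge\frac12\|x-y\|^2$ and the identity
$$\ell(z')-\ell(z)-\sigma(z)^\top(z'-z)=\mathrm{KL}(\sigma(z)\|\sigma(z')).$$

The unit mass at $\tau$ is $\delta_\tau$, and $*$ denotes convolution. Integrable functions are identified with measures. For a finite measure $q$ on $\mathbb R$ and $s=j\omega$, we put $\hat q(s)=\int e^{-st}q(dt)$. The norm $\|f\|_{C^r}$ is the largest of the supremum norms of $f,\dot f,\dots,f^{(r)}$.

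## III. Preliminaries

### A. Higher-order replicator dynamics

The payoff-based higher-order RD of [1] is
$$\dot r=p,\qquad \dot\xi=(A_h\otimes I_n)\xi+(B_h\otimes I_n)p,\qquad z=r+(C_h\otimes I_n)\xi,\qquad x=\sigma(z).\tag{1}$$
Throughout, $h(s)=C_h(sI-A_h)^{-1}B_h$ is scalar and nonzero, the realization is minimal, and $A_h$ is Hurwitz. The excluded case $h=0$ is standard RD. We put $g(s)=1/s+h(s)$.

Let $\eta$ be the impulse response of $h$, extended by zero to $t<0$. Its distributional derivative $\dot\eta$ is a finite measure of total mass zero.

The filter is *passive* if $\operatorname{Re}h(j\omega)\ge0$ for all $\omega$, and *strictly passive* if the inequality is always strict. For $\omega\ne0$ we have $\operatorname{Re}g(j\omega)=\operatorname{Re}h(j\omega)$. This rational function has finitely many zeros: otherwise $h(s)=-h(-s)$, so $h$ would have no poles and would vanish.

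### B. Population games and global convergence

A game is a Lipschitz map $F:\Delta_n\to\mathbb R^n$, and the loop is closed by $p=F(x)$. A state $x^*$ is a Nash equilibrium if $(y-x^*)^\top F(x^*)\le0$ for all $y\in\Delta_n$. Every game has one [3]. A matrix game has the form $p=Fx$, and it is zero-sum if $F=-F^\top$.

**Definition 1 (Contractive games).** A game is *contractive* if
$$(x-y)^\top(F(x)-F(y))\le0\qquad\text{for all }x,y\in\Delta_n.$$
It is *strictly contractive* if the inequality is strict for $x\neq y$. It is *strongly contractive* if the left side is at most $-c\|x-y\|^2$ for some $c>0$.

**Definition 2 (Global convergence and cycles).** The dynamics (1) *converge globally* in a game if, for every $(r(0),\xi(0))$, the strategy $x(t)$ converges to a Nash equilibrium. A *cycle* is a closed-loop solution for which $x(t)$ is periodic and nonconstant.

Statements about all games in a class refer to all $n$.

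### C. Multipliers

**Definition 3 (Admissible kernel).** A measure $q=q_0\delta_0+q(t)\,dt$ is *admissible* if $q_0\ge0$ and the density $q(t)$ is integrable and convex on each of $(-\infty,0)$ and $(0,\infty)$.

Such a density is nonnegative and decreases to zero as $|t|$ grows. Integrating its second derivative twice gives
$$\int\varphi\,dq=\int_{\mathbb R}\int_0^1(1-\lambda)\varphi(\lambda\tau)\,d\lambda\,\rho(d\tau),\qquad \rho=2q_0\delta_0+\tau^2q''(d\tau),\tag{2}$$
where $q''$ is taken on $\mathbb R\setminus\{0\}$. The measure $\rho$ is finite and nonnegative. Conversely, every finite nonnegative $\rho$ defines an admissible kernel through (2).

To an admissible $q$ we associate
$$M(s)=s-s^2\hat q(s),\qquad k=\eta-q-q*\dot\eta,$$
$$W(s)=M(s)g(s)=(1-s\hat q(s))(1+sh(s))=1+s\hat k(s).\tag{3}$$
On signals, $My=\dot y-q*\ddot y$ and $Wy=y+k*\dot y$. These operators need not be causal. If $\dot y$ is bounded and Lipschitz, Taylor's formula and (2) give, almost everywhere,
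$$My(t)=\dot y(t)-\int\frac{y(t-\tau)-y(t)+\tau\dot y(t)}{\tau^2}\,\rho(d\tau).\tag{4}$$
Here and below, quotients by $\tau^2$ are defined at $\tau=0$ by their limits.

**Definition 4 (Multiplier conditions).** We consider the following conditions on $h$.

- **(A)** For some admissible $q$, $W(j\omega)$ is real and nonnegative for all $\omega$.
- **(B)** For some admissible $q$, $k$ is an odd function that is nonincreasing on $(0,\infty)$.

Each is a convex feasibility problem in $q$ and involves neither $n$ nor the game. Since $\operatorname{Im}W(j\omega)=\omega\operatorname{Re}\hat k(j\omega)$, the function $W(j\omega)$ is real for all $\omega$ exactly when $k$ is odd.

**Lemma 1.** *Let $q$ be admissible and suppose that $k$ is odd.*

1. *The signed measure $\gamma=-dk$ on $(0,\infty)$ satisfies $\int u\,|\gamma|(du)<\infty$, and for Lipschitz $y$,*
$$Wy(t)=y(t)+\int_0^\infty\big(2y(t)-y(t-u)-y(t+u)\big)\gamma(du).\tag{5}$$
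2. *There is no $T>0$ such that $\rho$ is concentrated on $T\mathbb Z\setminus\{0\}$. In particular, $\rho\neq0$.*
3. *$W(j\omega)\ge0$ for all $\omega$ if and only if $h$ is passive.*

*Proof.* 1) The measure $k$ is an integrable function plus a multiple of $\delta_0$, and oddness removes the atom. The distribution $tq'$ is a finite measure, because $t\delta_0'=-\delta_0$ and the density of $q$ is integrable and monotone on each half-line. Moreover,
$$t(q*\dot\eta)'=(tq')*\dot\eta+q*(t\dot\eta)',$$
and both $t\dot\eta$ and $(t\dot\eta)'$ are integrable. So $tk'$ is a finite measure. Hence $\int u\,|\gamma|(du)<\infty$ and $k(u)=\gamma((u,\infty))$ for almost every $u>0$. Fubini's theorem gives (5).

2) By (4),
$$M(j\omega)=j\omega+\int\frac{1-e^{-j\omega\tau}-j\omega\tau}{\tau^2}\,\rho(d\tau).$$
Suppose that $\rho$ is concentrated on $T\mathbb Z\setminus\{0\}$. Choose a nonzero $\omega_0\in(2\pi/T)\mathbb Z$ with $\operatorname{Re}g(j\omega_0)\neq0$. At $\omega_0$, the value $M(j\omega)$ is purely imaginary and $\frac{d}{d\omega}M(j\omega)=j$. Since $Mg$ is real, $M(j\omega_0)=0$. The derivative of $\operatorname{Im}W$ at $\omega_0$ is then $\operatorname{Re}g(j\omega_0)\ne0$, a contradiction.

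3) By part 2, $\operatorname{Re}M(j\omega)=\int\tau^{-2}(1-\cos\omega\tau)\rho(d\tau)>0$ for $\omega\neq0$. Therefore $W\operatorname{Re}g=|g|^2\operatorname{Re}M$ is positive at all but finitely many frequencies. The claim follows by continuity. ∎

Under (B) we have $\gamma\ge0$, so (5) gives $W(j\omega)\geq1$. Thus (B) implies (A), and (A) implies passivity.

## IV. Global Convergence of Higher-Order Replicator Dynamics in Contractive Games

We first derive a dissipation inequality for the relative entropy. Because the multiplier is noncausal, the inequality contains error terms at both ends of the time interval.

Fix a closed-loop solution, and extend it to negative times as follows. The pair $(\xi,p)$ is controllable from the input $\dot p$. So $p$ has a continuous extension that vanishes for $t\le-1$, is smooth on $[-1,0]$, and steers $\xi$ from zero to $\xi(0)$. Define $r,z,x$ for $t<0$ by (1). The relation $p=F(x)$ holds for $t\ge0$, while on all of $\mathbb R$,
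$$\dot z=p+\dot\eta*p.\tag{6}$$
Since $p$ is bounded, so is $\dot z$. It follows in turn that $x$, $p$, $\dot z$, and $\dot x$ are bounded and Lipschitz. By (3) and (6), $Mz=Wp$ almost everywhere.

For any $\bar x\in\Delta_n$, put $\tilde x=x-\bar x$ and $\tilde p=p-F(\bar x)$. Put $v(t)=\mathrm{KL}(\bar x\|x(t))$, so that $\dot v=\tilde x^\top\dot z$. Given an admissible $q$ for which $k$ is odd, define
$$D(t)=\int\frac{\mathrm{KL}(x(t)\|x(t-\tau))}{\tau^2}\,\rho(d\tau),\qquad \Theta(t,u)=\sup_{t_1,t_2\in[t-u,\,t+u]}|\tilde x(t_1)^\top\tilde p(t_2)|,$$
$$E(t)=|(q*\dot v)(t)|+\int_0^\infty u\,\Theta(t,u)\,|\gamma|(du).$$
The functions $D$ and $E$ are nonnegative and bounded.

**Lemma 2.** *Suppose that $q$ satisfies (A) and $F$ is a contractive matrix game, or that $q$ satisfies (B) and $F$ is any contractive game. Then, for every $\bar x\in\Delta_n$ and $0\le a\le b$,*
$$v(b)+\int_a^bD\,dt\le v(a)+\int_a^b\tilde x^\top F(\bar x)\,dt+E(a)+E(b).\tag{7}$$

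*Proof.* Up to a constant, $v=\ell(z)-\bar x^\top z$. Hence
$$v(t-\tau)-v(t)+\tau\dot v(t)=\tilde x(t)^\top\big(z(t-\tau)-z(t)+\tau\dot z(t)\big)+\mathrm{KL}(x(t)\|x(t-\tau)).$$
By (4), almost everywhere,
$$\frac{d}{dt}(v-q*\dot v)=Mv=\tilde x^\top Mz-D=\tilde x^\top F(\bar x)+\tilde x^\top W\tilde p-D.\tag{8}$$

It remains to bound the integral of $\tilde x^\top W\tilde p$ over $I=[a,b]$. Let $\tilde x_I$ and $\tilde p_I$ equal $\tilde x$ and $\tilde p$ on $I$ and vanish elsewhere. Set
$$J=\int_{\mathbb R}\tilde x_I^\top\tilde p_I\,dt+\int_0^\infty\!\!\int_{\mathbb R}\big(\tilde x_I(t)-\tilde x_I(t-u)\big)^\top\big(\tilde p_I(t)-\tilde p_I(t-u)\big)\,dt\,\gamma(du).$$
Each of the two differences has squared $L^2$ norm $O(u)$. So the double integral converges absolutely by Lemma 1. We claim that $J\le0$.

*Case 1: condition (A) and a matrix game.* Here $\tilde p_I=F\tilde x_I$. The Fourier transform $X$ of $\tilde x_I$ takes values in $\mathcal Z+j\mathcal Z$. By (5) and Parseval's identity,
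$$J=\frac1{4\pi}\int W(j\omega)\,X(\omega)^*(F+F^\top)X(\omega)\,d\omega\le0 .$$

*Case 2: condition (B).* At each time, $(\tilde x_I,\tilde p_I)=(y-\bar x,\,F(y)-F(\bar x))$ with $y=x(t)$ or $y=\bar x$. Both integrands in $J$ are therefore nonpositive, and $\gamma\ge0$.

Finally, (5) gives
$$\int_I\tilde x^\top W\tilde p\,dt-J=-\int_0^\infty\sum_{\pm}\int_{\{t\in I:\ t\pm u\notin I\}}\tilde x(t)^\top\tilde p(t\pm u)\,dt\,\gamma(du).$$
The right side is at most $\int u\,(\Theta(a,u)+\Theta(b,u))\,|\gamma|(du)$. Integrating (8) over $I$ now proves (7). ∎

**Theorem 1.** *If $h$ satisfies (A), then (1) converges globally in every contractive matrix game. If $h$ satisfies (B), then (1) converges globally in every contractive game.*

*Proof.* *Step 1: the motion slows down.* Apply (7) with $\bar x$ a Nash equilibrium. Then $\tilde x^\top F(\bar x)\le0$, so $\int_0^\infty D\,dt<\infty$.

Let $t_m\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $x(t_m+\cdot)$ converges in $C^1$ on compact sets to some function $y$. Pinsker's inequality and Fatou's lemma give
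$$\iint\frac{\|y(t)-y(t-\tau)\|^2}{\tau^2}\,\rho(d\tau)\,dt=0.$$
The integrand is continuous, so it vanishes on $\mathbb R\times\operatorname{supp}\rho$. Suppose that $y$ is nonconstant. Then $0\notin\operatorname{supp}\rho$, and every point of $\operatorname{supp}\rho$ is a period of $y$. The periods lie in some $T\mathbb Z$, which contradicts Lemma 1. Thus every such limit $y$ is constant, and $\dot x(t)\to0$.

Since $\dot\eta$ has total mass zero, (6) and dominated convergence give $\dot z-p\to0$. Write $\pi_i(y)=F_i(y)-y^\top F(y)$ for the excess payoff. Then
$$\dot x_i/x_i=\dot z_i-x^\top\dot z=\pi_i(x(t))+o(1).\tag{9}$$
Let $\Omega$ be the set of limit points of $x(t)$. By (9), each $y\in\Omega$ satisfies $y_i\pi_i(y)=0$ for all $i$. In other words, the entries of $F(y)$ are equal on the support of $y$.

*Step 2: the error terms vanish near a suitable limit point.* Now choose $\bar x\in\Omega$ whose support $S$ has the largest cardinality, and define $v$ and $E$ with this $\bar x$. For $\varepsilon>0$, let
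$$U=\{y\in\Delta_n:\mathrm{KL}(\bar x\|y)\le\varepsilon\}.$$
This is a compact neighborhood of $\bar x$ in $\Delta_n$, and the support of each of its points contains $S$. By maximality, every $y\in\Omega\cap U$ has support exactly $S$. For such $y$, Step 1 gives
$$(y-\bar x)^\top F(y)=(y-\bar x)^\top F(\bar x)=0.$$

Suppose that $t_m\to\infty$ and $x(t_m)\in U$. Every subsequence has a further subsequence along which $x(t_m+\cdot)$ converges locally uniformly to a constant $y\in\Omega\cap U$. Along it, $\dot v(t_m+u)\to0$ and $\Theta(t_m,|u|)\to0$ for each $u$. Dominated convergence therefore gives
$$E(t_m)\to0,\qquad\sum_{i\notin S}x_i(t_m)\to0.\tag{10}$$

*Step 3: the trajectory is trapped.* The set $P=\{i:\pi_i(\bar x)>0\}$ is disjoint from $S$. Take $\varepsilon$ small. By (9), for all large $t$ with $x(t)\in U$,
$$\dot x_i\ge\tfrac12\pi_i(\bar x)\,x_i\qquad(i\in P).\tag{11}$$
At these times,
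$$\tilde x^\top F(\bar x)=\sum_ix_i\pi_i(\bar x)\le2\sum_{i\in P}\dot x_i.$$

Choose $a_m\to\infty$ with $x(a_m)\to\bar x$. Suppose that the trajectory is outside $U$ at arbitrarily late times. For large $m$, let $b_m$ be the first time after $a_m$ at which $v=\varepsilon$. Then (7) and (10) give
$$\varepsilon\le v(a_m)+2\sum_{i\in P}x_i(b_m)+E(a_m)+E(b_m)\longrightarrow0,$$
a contradiction. So the trajectory eventually stays in $U$. Since $\varepsilon$ can be arbitrarily small, $x(t)\to\bar x$.

If $P$ were nonempty, (11) would make a positive coordinate grow exponentially. Hence $P$ is empty, and $\bar x$ is a Nash equilibrium. ∎

Condition (B) can be verified for large families of filters. Call $h$ a *relaxation filter* if $h(s)=\sum_ic_i/(s+a_i)$, a finite sum with $a_i,c_i>0$. A single term gives anticipatory RD [7]. The products of causal and anticausal factors used below are modeled on Vigon's construction of Lévy exponents from their Wiener–Hopf factors [18].

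**Corollary 1.** *The dynamics (1) converge globally in every contractive game in each of the following cases.*

1. *The impulse response $\eta$ is convex on $(0,\infty)$.*
2. *$1+sh(s)=(1+sh_1(s))(1+sh_2(s))$ for relaxation filters $h_1$ and $h_2$.*

*Proof.* 1) The kernel $q(t)=\eta(-t)$ is admissible. It gives $\hat k(s)=h(s)-h(-s)-sh(s)h(-s)$, so $k$ is odd. For $t>0$,
$$k(t)=\eta(t)-\int_0^\infty\eta(u)\,\dot\eta(t+u)\,du.$$
This is nonincreasing, because $\eta\ge0$ and both $\eta$ and $-\dot\eta$ are nonincreasing on $(0,\infty)$. So (B) holds.

2) On the real axis, $1+sh_1(s)$ has positive derivative away from its poles and equals $1$ at $s=0$. It therefore has one zero between each pair of consecutive poles and one between the largest pole and $0$. These simple negative zeros are all of its zeros. At each of them, $h_1(s)=-1/s>0$. Hence $h_3=h_1/(1+sh_1)$ has positive residues and is a relaxation filter.

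Put
$$\hat q(s)=h_3(s)+h_2(-s)-sh_3(s)h_2(-s).$$
Expand this strictly proper function in partial fractions. A term $c/(s+a)$ of $h_3$ is multiplied by $1+ah_2(a)>0$. A term $c/(a-s)$ of $h_2(-s)$ is multiplied by $1-ah_3(a)=1/(1+ah_1(a))>0$. So $q$ is a positive combination of one-sided decaying exponentials, and is admissible.

Since $1-s\hat q(s)=(1-sh_2(-s))/(1+sh_1(s))$, we get $W(s)=(1+sh_2(s))(1-sh_2(-s))$. Thus $k$ is the kernel obtained in part 1 for the filter $h_2$, and (B) holds. ∎

**Example 1 (Rock–Paper–Scissors).** Local convergence in this game is obtained in [1, Example 1] with $h(s)=(2s+3)/(s^2+3s+2)$. The impulse response $e^{-t}+e^{-2t}$ is convex. By Corollary 1, the convergence is global, in this game and in every other contractive game.

## V. Exact Characterization of Global Convergence

We now show that cycles exist whenever the conditions fail. The cycles are traveling waves, in which all strategies receive the same periodic payoff at equally spaced phases.

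For a periodic function $w$ with mean $\bar w$, let $gw$ denote the zero-mean periodic function with derivative $w-\bar w+\dot\eta*w$. For a fixed period, $g$ is a bounded linear map from $C^r$ to $C^{r+1}$.

**Definition 5 (Wave).** A *wave* of period $T$ is a smooth, $T$-periodic, zero-mean function $w$ such that $f=gw$ satisfies, for some $c>0$,
$$f(t)\le f(0)-ct^2\qquad(|t|\le T/2).\tag{12}$$
We call $w$ *contractive* if $w(t)+w(-t)\ge2w(0)$ for all $t$.

**Lemma 3.** *Let $h$ be passive. If (A) fails, there is an odd wave. If (B) fails, there is a contractive wave.*

*Proof.* Consider the smooth zero-mean functions that have an integer period. Let $\mathcal C$ be the convex cone of those that are odd, in case (A), or that satisfy $w(t)+w(-t)\ge2w(0)$, in case (B). For $w\in\mathcal C$, $f=gw$, and a finite measure $\rho\ge0$, put
$$L(w,\rho)=Ww(0)=Mf(0)=\dot f(0)-\int\frac{f(-\tau)-f(0)+\tau\dot f(0)}{\tau^2}\,\rho(d\tau).$$

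*Step 1: for each $\rho$, some $w\in\mathcal C$ has $L(w,\rho)>0$.* Suppose instead that $L(\cdot,\rho)\le0$ on $\mathcal C$. Taking $w=\pm\sin\omega t$ with $\omega\in2\pi\mathbb Q$ shows that $W(j\omega)$ is real for these $\omega$, and hence for all $\omega$. By Lemma 1, (A) holds.

In case (B), also take a smooth $\varphi\ge0$ with compact support in $(0,\infty)$. Let $w_N$ be the $N$-periodization of $\varphi(t)+\varphi(-t)$, minus its mean. For large integers $N$ it lies in $\mathcal C$, and (5) gives $L(w_N,\rho)\to-2\int\varphi\,d\gamma$. Hence $\gamma\ge0$, and (B) holds. In either case the hypothesis is contradicted.

*Step 2: separation.* Fix $R>5h(0)\ge0$. The set $\mathcal R$ of nonnegative measures of mass at most $R$ is convex and weak-$*$ compact in the dual of $C_0(\mathbb R)$. The integrand defining $L$ belongs to $C_0(\mathbb R)$, so $L(w,\cdot)$ is affine and continuous on $\mathcal R$.

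By Step 1 and compactness, there are $w_1,\dots,w_m\in\mathcal C$ such that the compact convex set $\{(L(w_i,\rho))_{i\le m}:\rho\in\mathcal R\}$ misses the nonpositive orthant. Separating the two sets gives a nonnegative combination $w$ of the $w_i$ with $L(w,\cdot)>0$ on $\mathcal R$. For $f=gw$, the choices $\rho=0$ and $\rho=R\delta_{-t}$ yield
$$a:=\dot f(0)>0,\qquad f(t)-f(0)\le at+at^2/R\quad(t\in\mathbb R).$$

*Step 3: a low-frequency correction.* Let $T$ be a large multiple of a period of $w$, and put $\omega=2\pi/T$. Then $\operatorname{Re}h(j\omega)>0$. Define
$$w^\sharp=w-\frac{a\sin\omega t}{\omega\operatorname{Re}h(j\omega)},\qquad\kappa=\frac{1-\omega\operatorname{Im}h(j\omega)}{\operatorname{Re}h(j\omega)}.$$
The even part of $w$ is unchanged, and $f^\sharp=gw^\sharp$ satisfies
$$f^\sharp(t)-f^\sharp(0)=f(t)-f(0)-\frac{a\sin\omega t}{\omega}-a\kappa\,\frac{1-\cos\omega t}{\omega^2}.$$
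For $|\theta|\le\pi$ we have $|\theta-\sin\theta|\le\theta^2/2$ and $1-\cos\theta\ge\theta^2/5$. Hence, for $|t|\le T/2$,
$$f^\sharp(t)-f^\sharp(0)\le at^2\Big(\frac1R+\frac\omega2-\frac\kappa5\Big).$$
As $T\to\infty$, $\kappa$ tends to $1/h(0)\in(5/R,\infty]$. So $w^\sharp$ is a wave for large $T$. ∎

The next two lemmas turn a wave into a game, and they share the following setup. Fix a wave $w$ with period $T$ and constant $c$, and let
$$\mathcal K=\{f\in C^2:\ f\text{ is }T\text{-periodic},\ \dot f(0)=0,\ \|f-gw\|_{C^2}\le c\}.$$
Every $f\in\mathcal K$ satisfies (12) with constant $c/2$. Index the strategies by $i\in\mathbb Z/n\mathbb Z$ and put $\theta_i=iT/n$. For $\beta>0$ and $T$-periodic $u$, define
$$x^f_i(t)=\frac{e^{\beta f(t-\theta_i)}}{\sum_le^{\beta f(t-\theta_l)}},\qquad\Lambda_fu(t)=\sum_lu(\theta_l)\,x^f_l(t).$$
Then $x^f_{l+i}(t)=x^f_l(t-\theta_i)$. For $n\ge2$ the curve $x^f$ is nonconstant, since $x_0^f(0)>x_1^f(0)=x_0^f(-\theta_1)$.

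For any $\zeta>0$, we can choose $\beta$ and then $n\geq 2$ so that
$$\|\Lambda_fu-u\|_{C^1}\le\zeta\|u\|_{C^2}\qquad\text{for all }f\in\mathcal K\text{ and all }T\text{-periodic }u\in C^2.\tag{13}$$
To see this, let $\mu_f=e^{\beta f}/\int_0^Te^{\beta f}$, a probability density on $\mathbb R/T\mathbb Z$. By (12) and the bound on $\ddot f$, it concentrates at $0$ as $\beta\to\infty$, uniformly over $\mathcal K$. So $u*\mu_f\to u$ in $C^1$. Now fix $\beta$. After multiplication by $T/n$, the numerator and denominator of $\Lambda_fu$, and their time derivatives, are Riemann sums of uniformly Lipschitz functions. So $\Lambda_fu\to u*\mu_f$ in $C^1$ as $n\to\infty$. Both limits are uniform over $f\in\mathcal K$ and $\|u\|_{C^2}\le1$.

Finally, fix a smooth, odd, $T$-periodic function $w_\circ$ with $(gw_\circ)'(0)=1$. A multiple of $\sin(2\pi lt/T)$ works for any integer $l\geq1$ with $\operatorname{Re}h(2\pi jl/T)\ne0$.

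**Lemma 4.** *Suppose there is a wave whose complex Fourier coefficients have nonpositive real parts. Then (1) has a cycle in a strictly contractive circulant matrix game. If the wave is odd, then (1) also has a cycle in a circulant zero-sum game.*

*Proof.* Choose a small $\zeta$, and then $\beta$ and $n$ as in (13). Take $\varepsilon\ge0$ so small that $\varepsilon\|x_0^f\|_{C^1}\le\zeta$ on $\mathcal K$. For $f\in\mathcal K$, put
$$u_f=\Lambda_fw-\varepsilon x_0^f-\alpha(f)\,\Lambda_fw_\circ,$$
where the scalar $\alpha(f)$ is determined by $(gu_f)'(0)=0$.

Since $(gw)'(0)=0$ and $(gw_\circ)'(0)=1$, (13) shows that $\alpha(f)$ is well defined and is $O(\zeta)$. It also shows that $\|gu_f-gw\|_{C^2}=O(\zeta)$. The constants depend only on $g$, $w$, and $w_\circ$. For small $\zeta$, the map $f\mapsto gu_f$ is therefore a continuous map of the closed convex set $\mathcal K$ into itself. Its image is bounded in $C^3$, hence relatively compact in $C^2$. By Schauder's fixed-point theorem, $f=gu_f$ for some $f\in\mathcal K$.

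With $\alpha=\alpha(f)$, define the circulant matrix
$$F=\beta\big[(w-\alpha w_\circ)(\theta_l-\theta_i)\big]_{i,l}-\beta\varepsilon I_n.$$
Then $(Fx^f(t))_i=\beta u_f(t-\theta_i)$. Apply these payoffs to (1), with $\xi$ started on its periodic response. For a suitable $r(0)$,
$$z_i(t)=\beta f(t-\theta_i)+\beta\bar u_f\,t.$$
The last term is the same for all $i$, so $\sigma(z)=x^f$. This closed-loop solution is a cycle.

Let $w_m$ be the Fourier coefficients of $w$. Since $w_\circ$ is odd, for $y\in\mathbb R^n$,
$$y^\top Fy=\beta\sum_{m\in\mathbb Z}\operatorname{Re}(w_m)\Big|\sum_ly_le^{2\pi jml/n}\Big|^2-\beta\varepsilon\|y\|^2.$$
The choice $\varepsilon>0$ makes $F$ strictly contractive. If $w$ is odd, the choice $\varepsilon=0$ makes $F$ skew-symmetric. ∎

**Lemma 5.** *If there is a contractive wave, then (1) has a cycle in a $C^\infty$ strongly contractive game with Nash equilibrium $\mathbf 1_n/n$.*

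*Proof.* *Step 1: a contractive orbit.* Subtract from the wave a small positive multiple of $\cos(2\pi t/T)$, and add the multiple of $w_\circ$ that restores $(gw)'(0)=0$. The result is a wave, still called $w$, such that for some $c_1>0$,
$$w(t)+w(-t)-2w(0)\ge2c_1t^2\qquad(|t|\le T/2).$$
Let $f=gw$. From a suitable initial state, the payoffs $p_i(t)=\beta w(t-\theta_i)$ produce the output $x=x^f$ in (1).

Put $K(t,t')=x(t)^\top p(t')/\beta=\Lambda_f[w(t'-\cdot)](t)$. Apply (13) to $u=\dot w(t'-\cdot)$. We can thus choose $\beta$ and $n$ so that the mixed derivative $\partial_t\partial_{t'}$ of $K(t,t')-w(t'-t)$ is at most $c_1$ in absolute value. Integrating it over the square $[t,t']^2$ gives
$$(x(t)-x(t'))^\top(p(t)-p(t'))\le-\beta c_1|t-t'|^2\qquad(|t-t'|\le T/2).\tag{14}$$
In particular, $\dot x^\top\dot p<0$, and $x$ traces a smooth embedded closed curve $\Gamma$.

*Step 2: extension to a tube.* For $y\in\mathbb R^n$ near $\Gamma$, let $x(t(y))$ be the nearest point of $\Gamma$, and put
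$$F_1(y)=p(t(y))-\lambda\big(y-x(t(y))\big).$$
On $\Gamma$, the Jacobian of $F_1$ sends $\dot x$ to $\dot p$ and multiplies normal vectors by $-\lambda$. For large $\lambda$, its symmetric part is therefore negative definite on a neighborhood of $\Gamma$. It follows that $F_1$ is strongly contractive on a sufficiently thin closed tube $N$ around $\Gamma$. For nearby pairs of points this follows from the Jacobian, and for the remaining pairs it follows from (14) and continuity.

*Step 3: extension to $\mathbb R^n$.* We use Minty's change of variables [19]. Since $F_1$ is Lipschitz and strongly contractive on $N$, the map $y-F_1(y)\mapsto y+F_1(y)$ is well defined and has a Lipschitz constant $L<1$. Kirszbraun's theorem [20] states that an $L$-Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has an $L$-Lipschitz extension to $\mathbb R^n$. Let $\Psi$ be such an extension.

The map $u\mapsto\frac12(u+\Psi(u))$ is a bi-Lipschitz bijection of $\mathbb R^n$. So the formula
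$$F_2\big(\tfrac12(u+\Psi(u))\big)=\tfrac12(\Psi(u)-u)$$
defines a Lipschitz extension of $F_1$. It is strongly contractive, because its increments satisfy
$$4\,\Delta y^\top\Delta F_2=\|\Delta\Psi\|^2-\|\Delta u\|^2\le-(1-L^2)\|\Delta y\|^2.$$

*Step 4: smoothing and symmetrization.* Let $0\le\chi\le1$ be a smooth cutoff that equals $1$ near $\Gamma$ and is supported in the interior of $N$. Let $F_2^\epsilon$ be a mollification of $F_2$ at scale $\epsilon$. The map $F_3=\chi F_2+(1-\chi)F_2^\epsilon$ is smooth, and its Jacobian is
$$\chi\nabla F_2+(1-\chi)\nabla F_2^\epsilon+(F_2-F_2^\epsilon)\nabla\chi^\top.$$
The last term is $O(\epsilon)$, so $F_3$ is strongly contractive for small $\epsilon$.

Let $\Pi$ be the cyclic shift $(\Pi y)_i=y_{i+1}$, and set $F(y)=\frac1n\sum_i\Pi^{-i}F_3(\Pi^iy)$. This game is smooth and strongly contractive. Since $\Pi$ acts on both $x(\cdot)$ and $p(\cdot)$ as a delay by $\theta_1$, we have $F(x(t))=p(t)$. So $x$ is a cycle. The vector $F(\mathbf 1_n/n)$ is invariant under $\Pi$, so $\mathbf 1_n/n$ is a Nash equilibrium. ∎

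We can now state the two characterizations.

**Theorem 2 (Matrix games).** *The following are equivalent.*

1. *The dynamics (1) converge globally in every contractive matrix game.*
2. *They have no cycle in any strictly contractive circulant matrix game.*
3. *The filter $h$ is passive, and (1) has no cycle in any circulant zero-sum game.*
4. *The filter $h$ satisfies (A).*

*Proof.* Theorem 1 gives 4 ⇒ 1, and 1 ⇒ 2 is immediate. Lemma 1 and Theorem 1 give 4 ⇒ 3. It remains to show that 2 and 3 both fail when (A) fails.

If $h$ is passive, Lemma 3 gives an odd wave. Its Fourier coefficients are imaginary, so Lemma 4 shows that 2 and 3 fail.

If $h$ is not passive, then 3 fails. Choose $\omega>0$ with $\operatorname{Re}g(j\omega)<0$, and put $w(t)=\operatorname{Re}(e^{j\omega t}/g(j\omega))$. Then $gw=\cos\omega t$, so $w$ is a wave. Its two nonzero Fourier coefficients have negative real parts. By Lemma 4, statement 2 fails. ∎

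**Theorem 3 (General contractive games).** *The following are equivalent.*

1. *The dynamics (1) converge globally in every contractive game.*
2. *They have no cycle in any $C^\infty$ strongly contractive game with an interior Nash equilibrium.*
3. *The filter $h$ satisfies (B).*

*Proof.* Theorem 1 gives 3 ⇒ 1, and 1 ⇒ 2 is immediate. Suppose that (B) fails. If $h$ is passive, Lemmas 3 and 5 show that 2 fails. Otherwise (A) fails, and Theorem 2 gives a cycle in a strictly contractive circulant matrix game. Such a game is smooth and strongly contractive, and its equilibrium is $\mathbf 1_n/n$. ∎

**Remark 1.** Condition (A) implies a test that can be checked at a single frequency:
$$\operatorname{Re}h(j\omega)\le h(0)\,|1+j\omega h(j\omega)|\qquad\text{for all }\omega.\tag{15}$$
Indeed, oddness of $k$ means that $\operatorname{Re}h(j\omega)=\operatorname{Re}[\hat q(j\omega)(1+j\omega h(j\omega))]$. At $\omega=0$ this gives $\hat q(0)=h(0)$, and $|\hat q(j\omega)|\le\hat q(0)$ because $q\geq0$.

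**Example 2 (Strict passivity is not sufficient).** The congestion example of [1] uses
$$g(s)=\frac{2s^2+3.5s+2}{s^3+3s^2+2s},\qquad\text{that is,}\qquad h(s)=\frac{s+1/2}{(s+1)(s+2)}.$$
This filter is strictly passive, since
$$\operatorname{Re}h(j\omega)=\frac{1+\frac52\omega^2}{(1+\omega^2)(4+\omega^2)}.$$
However, $h(0)=1/4$ and $h(j)=0.35-0.05j$. At $\omega=1$, the left side of (15) is $0.35$ and the right side is less than $0.28$. So (A) fails. By Theorem 2, the dynamics have a cycle in a zero-sum game, and in a strictly contractive matrix game with an interior equilibrium. Thus symmetry cannot be dropped from [1, Thm. 4], and [1, Thm. 2] cannot be made global under its own hypotheses.

**Example 3 (No-regret is not necessary).** Let
$$g(s)=\frac1s\Big(1+\frac{3s}{s+4}\Big)^2.$$
By Corollary 1, the dynamics converge globally in every contractive game. A partial fraction expansion gives
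$$\frac1{g(s)}=\frac s{16}+\int_0^\infty(1-e^{-s\tau})\nu(\tau)\,d\tau,\qquad\nu(\tau)=\tfrac3{16}(3\tau-1)e^{-\tau}.$$
Let $\varphi\ge0$ be a nonzero smooth bump supported in $(0,1/3)$, where $\nu<0$, and let $\varphi_T$ be its $T$-periodization. Put $f(t)=\varepsilon\cos(2\pi t/T)-\varphi_T(-t)$ and $w=g^{-1}f$. For large $T$ and small $\varepsilon>0$, $w$ is a wave with
$$w(0)=\int_0^\infty\varphi_T\,\nu\,d\tau+O(\varepsilon)<0.$$
Under the payoffs $p_i(t)=\beta w(t-\theta_i)$, every fixed strategy earns zero on average. For suitable $\beta$, $n$, and initial state, (13) shows that the learner earns
$$x(t)^\top p(t)=\beta\Lambda_f[w(t-\cdot)](t)\le\beta w(0)/2<0$$
at all times. Its regret therefore grows linearly. So Theorem 1 covers dynamics to which the finite-regret argument of [9] does not apply.

**Example 4 (Condition (B) is strictly stronger than (A)).** Let $\nu$ be the sum of $e^{-t}/m$ and the two Erlang densities of order $m$ with means $1$ and $3$. Put $\bar\nu(t)=\int_t^\infty\nu$ and $\phi(s)=\int_0^\infty(1-e^{-st})\nu(t)\,dt$. For $0<\varepsilon<1$, the formula
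$$g(s)=\frac1s\Big(1+\frac{\phi(s)}\varepsilon\Big)\frac{1+s/\varepsilon}{1+\varepsilon s}$$
defines a stable, strictly proper, rational filter $h=g-1/s$. We take $m$ large and then $\varepsilon$ small.

*Condition (A) holds.* Define $q$ by
$$1-s\hat q(s)=\Big(1+\frac{\phi(-s)}{\varepsilon}\Big)\frac{1+\varepsilon s}{1+s/\varepsilon}.$$
Then $W(j\omega)=|1+\phi(j\omega)/\varepsilon|^2$. For $t>0$, $q(t)$ is a positive multiple of $e^{-\varepsilon t}$, and
$$q(-t)=\varepsilon\bar\nu(t)+(1-\varepsilon^2)\int_0^\infty e^{-\varepsilon u}\,\bar\nu(t+u)\,du.$$
The second derivative of this expression is at least $(1-\varepsilon^2)\nu-\varepsilon(|\dot\nu|+\bar\nu)$. For fixed $m$, the ratio $(|\dot\nu|+\bar\nu)/\nu$ is bounded on $[0,\infty)$. So $q$ is admissible for small $\varepsilon$.

*Condition (B) fails.* Let $\varphi\geq0$ be an even smooth bump supported in $(-\frac12,\frac12)$, with a unique and nondegenerate maximum at $0$. Let $w$ be $\sum_{l\in\mathbb Z}b_l\varphi(t-l)$ minus its mean, where $(b_l)$ is $7$-periodic and
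$$(b_0,\dots,b_6)=(0,2,1,2,-2,1,-2).$$
Since $b_0=0$ and $b_l+b_{-l}\ge0$, we have $w(t)+w(-t)\ge2w(0)$. The function $f_0(t)=2w(t)-w(t-1)-w(t-3)$ is a sum of the same bumps with coefficients $(4,3,2,3,-8,3,-7)$. It therefore satisfies (12) with $T=7$.

As $\varepsilon\to0$ and then $m\to\infty$, $\varepsilon^2g(j\omega)$ converges boundedly to $2-e^{-j\omega}-e^{-3j\omega}$ on $|\omega|\ge2\pi/7$. Hence $\varepsilon^2gw\to f_0$ in $C^2$. The limiting response to $\sin(2\pi t/7)$ has positive slope at $0$. So adding a small multiple of this odd function to $w$ makes $(gw)'(0)=0$ and produces a contractive wave. By Lemma 5 and Theorem 3, (B) fails.

These dynamics converge globally in every contractive matrix game, yet they cycle in a smooth strongly contractive game.

## VI. Conclusion

We characterized the stable, strictly proper payoff filters for which higher-order replicator dynamics converge globally in contractive games. Condition (A) is exact for matrix games, and condition (B) is exact for Lipschitz games. Neither of the implications (B) ⇒ (A) ⇒ passivity can be reversed. The results give no rate of convergence, and the cycles we construct may require many strategies. Exact criteria for a fixed number of strategies, and for nonlinear potential games, are not obtained here.
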